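\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\ProofOf}[1]{\bigskip\noindent\textbf{Proof of #1.}\par\smallskip}
\newcommand{\Case}[1]{\smallskip\noindent\emph{Case #1}\ }
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Balancing the budget in sequential Groves mechanisms
for public projects with three or more players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
No Groves mechanism for the public project problem is budget balanced.
Apt and Est\'evez-Fern\'andez showed that, when the $n$ players move one
after another, the pivotal mechanism has socially optimal strategies that
maximize the social welfare among the optimal strategies. These can still
waste a fraction of the project's cost arbitrarily close to $(n-1)/n$.
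We remove the waste entirely for every $n\ge 3$. We give an explicit
feasible Groves mechanism, whose taxes depend on who moves last, and
socially optimal strategies that always yield an efficient decision and
zero total tax. They form a Nash equilibrium in the class of optimal
strategies. For $n\ge 6$ an anonymous mechanism has the same properties,
and for all $n\ge3$ an anonymous mechanism is balanced by optimal
strategies. Two players do not suffice, and neither do pay only mechanisms.
Finally, for $n\ge3$, every feasible Groves mechanism can be changed on a
negligible set of announcements so that optimal strategies balance it.
This last result needs only finitely many decisions, Euclidean types, and
a last player with a non-trivial convex type set and a continuous utility.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A group of $n$ players has to decide whether to carry out a public project.
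Groves mechanisms \cite{Cla71,Gro73} use taxes to make truth-telling a
dominant strategy, and so lead to an efficient decision. However, the taxes
cannot always add up to zero \cite{GL79}. If no outside subsidy is
available, some of the players' money has to be thrown away. We call this
amount the \emph{waste}.

Apt and Est\'evez-Fern\'andez \cite{AE09} proposed to reduce the waste by
letting the players announce their types sequentially. A player who has
heard the earlier announcements may have several replies that are best for
him whatever is announced later. A strategy that always selects such a reply
is called \emph{optimal}. It is \emph{socially optimal} if, among these
replies, it selects one that is also best for the group. The main theorem of
\cite{AE09} provides socially optimal strategies for the pivotal mechanism
and shows that no vector of optimal strategies generates a higher social
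welfare. Its generalization to other Groves mechanisms was left open.

That theorem does not eliminate the waste, which for some types remains
arbitrarily close to a fraction $(n-1)/n$ of the project's cost. The budget
can be balanced by reordering the players \cite[Theorem~3]{AE09}, but the
right order depends on their private types. We ask whether another Groves
mechanism can avoid all waste for all types, in a given order.

\subsection{Contributions}

We show that this is possible exactly when $n\ge3$. Our main result,
Theorem~\ref{thm:main}, gives an explicit feasible Groves mechanism and
socially optimal strategies under which the decision is always efficient and
the waste is always zero. The resulting social welfare is therefore maximal
among all strategies in all feasible mechanisms, whereas the comparison in
\cite{AE09} is with the optimal strategies of one mechanism. The model and
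the solution concepts are those of \cite{AE09}. In particular, the
strategies form a Nash equilibrium in the class of optimal strategies. The
mechanism is not pay only, and we prove that it cannot be.

This mechanism treats the last player differently from the others. We also
construct \emph{anonymous} mechanisms, whose taxes ignore the order. For all
$n\ge3$ they are balanced by optimal strategies, and for $n\ge6$ by socially
optimal ones.

Finally, we consider problems with $n\ge3$ players, finitely many decisions
and Euclidean types, in which the last player has a non-trivial convex type
set and a continuous utility. There \emph{every} feasible Groves mechanism
can be modified so that optimal strategies balance it, while its worst-case
waste under truth-telling grows by a factor of at most $(n-1)/(n-2)$.

\subsection{Related work}

With simultaneous moves, the pivotal mechanism for the public project
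problem cannot be improved for all types at once \cite{GMAC13}. The study of
the worst-case waste was begun in \cite{NGDPJ12}. Recently Guo \cite{Guo26}
constructed mechanisms whose relative welfare loss is $O(1/\log\log n)$.
With truthful announcements the loss has to be positive for each $n$. Our
results concern sequential play, where we obtain zero loss for each $n\ge3$.
In Section~\ref{sec:general} we combine the two guarantees.

The closest work is \cite{AE09}, together with its counterpart for the
Vickrey and Bailey--Cavallo auctions \cite{AM08}. Both papers fix a
known mechanism and look for good strategies. Here the mechanism is designed
together with the strategies.

Exact budget balance has been obtained outside the Groves family. Cr\'emer
and Riordan \cite{CR85} use a prior and Bayesian incentives for the first
mover, Jackson and Moulin \cite{JM92} use the players' knowledge about each
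other, and Odahara \cite{Oda26} uses ambiguity about the payment rule. Our
mechanisms are deterministic and remain incentive compatible in dominant
strategies when played simultaneously. A prior appears only in
Theorem~\ref{thm:nash}$(ii)$, where we borrow the payment scheme of
\cite{CR85}.

We also use three familiar ideas. A player's type can be estimated from the
types of the others, as in \cite{NGDPJ12}. A polynomial of degree less than
$n$ splits into terms that each ignore one player, which underlies the known
balanced Groves mechanisms, see \cite{LM80}. With three or more players,
reports can be checked against each other, as in Nash implementation
\cite{Mas99}.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:seq}
describes the optimal strategies. Section~\ref{sec:public} contains the main
theorem, its limits and its anonymous version. Section~\ref{sec:general}
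deals with other decision problems and Section~\ref{sec:nash} with
equilibria. Open questions are listed in Section~\ref{sec:conc}. The longer
proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

A \term{decision problem} consists of a set $D$ of decisions, a type set
$\Theta_i$ and a utility function $v_i:D\times\Theta_i\to\mathbb R$ for each
player $i\in\{1,\dots,n\}$, and a decision rule $f:\Theta\to D$, where
$\Theta:=\Theta_1\times\dots\times\Theta_n$. A decision is \term{efficient
for} $\theta$ if it attains
\[
W(\theta):=\max_{d\in D}\sum_{j=1}^n v_j(d,\theta_j).
\]
We always assume that $f(\theta)$ is efficient for $\theta$.

A \term{mechanism} adds a tax function $t:\Theta\to\mathbb R^n$. If the
players announce $a\in\Theta$, then player $i$ of type $\theta_i$ has the
final utility $u_i(a,\theta_i):=v_i(f(a),\theta_i)+t_i(a)$. The \term{waste}
is
\[
L(a):=-\sum_{i=1}^n t_i(a).
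\]
(In \cite{AE09} the number $-L(a)$ is called the deficit.) The mechanism is
\term{feasible} if $L\ge0$, \term{budget balanced} if $L=0$, and \term{pay
only} if $t_i\le0$ for all $i$. It is a \term{Groves mechanism} if
$t_i(a)=\sum_{j\ne i}v_j(f(a),a_j)+h_i(a_{-i})$ for some functions $h_i$.
In that case
\begin{equation}\label{eq:groves}
u_i((y,\theta_{-i}),\theta_i)=\sum_{j=1}^n v_j(f(y,\theta_{-i}),\theta_j)
+h_i(\theta_{-i}),
\end{equation}
so the truthful announcement $y=\theta_i$ is always a best one. The
\term{pivotal mechanism} is the pay only Groves mechanism with
$h_i(a_{-i})=-\max_d\sum_{j\ne i}v_j(d,a_j)$.

\paragraph{Public project problem}
We take the cost of the project as the unit of money. We write $|x|$ for the
sum of the entries of a vector $x$, and $r^+$ for $\max(r,0)$. The problem
is given by
\begin{itemize}
\item $D=\{0,1\}$ and $\Theta_i=[0,1]$,
\item $v_i(d,\theta_i)=d\,(\theta_i-\frac1n)$,
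\item $f(a)=1$ iff $|a|\ge1$.
\end{itemize}
So $W(a)=(|a|-1)^+$, and in each Groves mechanism
\begin{equation}\label{eq:waste}
\begin{aligned}
t_i(a)&=f(a)\Bigl(|a_{-i}|-\frac{n-1}{n}\Bigr)+h_i(a_{-i}),\\
L(a)&=-\sum_{i=1}^n h_i(a_{-i})-(n-1)W(a).
\end{aligned}
\end{equation}
We call the mechanism \term{anonymous} if all $h_i$ are the same symmetric
function.

Formula (\ref{eq:waste}) explains why $L$ cannot vanish identically when
$n\ge2$. If we sum over $a\in\{0,1\}^n$ with the signs $(-1)^{|a|}$, then
each $h_i(a_{-i})$ contributes $0$, while $W(a)$ contributes $1$.

\section{Sequential decision problems}\label{sec:seq}

The following definitions are from \cite{AE09}. The players announce their
types in the order $1,\dots,n$. A \term{strategy} of player $i$ assigns an
announcement $s_i(p,\theta_i)\in\Theta_i$ to the vector $p$ of the $i-1$
earlier announcements and his type $\theta_i$. We use $q$ for the vector of
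the $n-i$ later announcements. The strategy $s_i$ is \term{optimal} if for
all $p,\theta_i,q$ and $y\in\Theta_i$
\[
u_i((p,s_i(p,\theta_i),q),\theta_i)\ge u_i((p,y,q),\theta_i).
\]
It is \term{socially optimal} if it is optimal and, for all optimal $s'_i$
and all $\theta=(p,\theta_i,q)$,
\[
\sum_{j=1}^n u_j((p,s_i(p,\theta_i),q),\theta_j)\ge
\sum_{j=1}^n u_j((p,s'_i(p,\theta_i),q),\theta_j).
\]
When the types are $\theta$ and the players follow $s=(s_1,\dots,s_n)$, we
denote the resulting announcements by $[s,\theta]$. The \term{social
welfare} is $SW(\theta,s):=\sum_j u_j([s,\theta],\theta_j)$.

We call a vector $s$ of optimal strategies \term{balancing} if, for every
$\theta$, the decision $f([s,\theta])$ is efficient for $\theta$ and
$L([s,\theta])=0$. Then $SW(\theta,s)=W(\theta)$. No strategies in any
feasible mechanism can generate more.

Call an announcement $y$ \term{admissible} at $(p,\theta_i)$ if, for every
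$q$, the decision $f(p,y,q)$ is efficient for $(p,\theta_i,q)$. This notion
does not involve the taxes.

\begin{lemma}\label{lem:adm}
Consider a Groves mechanism.
\begin{enumerate}
\item A strategy is optimal iff all its announcements are admissible.
\item An optimal strategy $s_i$ is socially optimal iff
$L(p,s_i(p,\theta_i),q)\le L(p,y,q)$ for all $p,\theta_i,q$ and all $y$
admissible at $(p,\theta_i)$.
\end{enumerate}
\end{lemma}

\Proof Part $(i)$ follows from (\ref{eq:groves}). For $(ii)$, note that an
admissible $y$ yields the total utility $W(p,\theta_i,q)-L(p,y,q)$. Moreover,
every admissible announcement is made by some optimal strategy, namely the
one that is truthful everywhere else. \HB

\medskip
The next lemma is essentially \cite[Lemma~3]{AE09} together with its
converse.

\begin{lemma}\label{lem:public}
Consider a Groves mechanism for the public project problem.
\begin{enumerate}
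\item If $i<n$ and $|p|+\theta_i<1$, then only $\theta_i$ is admissible.
\item If $i<n$ and $|p|+\theta_i\ge1$, then $y$ is admissible iff
$|p|+y\ge1$.
\item If $i=n$, then $y$ is admissible iff $f(p,y)=f(p,\theta_n)$ or
$|p|+\theta_n=1$.
\item For each vector $s$ of optimal strategies and each $\theta$, the
decision $f([s,\theta])$ is efficient for $\theta$.
\end{enumerate}
\end{lemma}

We can now state precisely the result that we improve.

\begin{theorem}[{\cite[Theorem~4]{AE09}}]\label{thm:old}
In the sequential pivotal mechanism for the public project problem there is
a vector $s$ of socially optimal strategies such that
$SW(\theta,s)\ge SW(\theta,s')$ for all $\theta$ and all vectors $s'$ of
optimal strategies.
\end{theorem}

This does not carry over to all feasible Groves mechanisms, because socially
optimal strategies need not exist.

\begin{example}
Let $n\ge3$ and subtract $5n(a_2-a_3)^2$ from the tax of player 1 in the
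pivotal mechanism. After $a_1=1$ every announcement of player 2 is
admissible. Whichever he makes, some $a_3\in\{0,1\}$ leads to a waste above
$n$. Announcing that $a_3$ instead would leave only the pivotal taxes, which
total at most $n$. So player 2 has no socially optimal strategy. \HB
\end{example}

\section{Public project problem}\label{sec:public}

Here is our main result. For $i<n$, the number $e_i$ in it is an estimate of
$\min(|a_{-n}|,1)$ that does not use $a_i$.

\begin{theorem}\label{thm:main}
Let $n\ge3$. For $i<n$ put
$e_i:=\frac{n-1}{n-2}\min\bigl(\sum_{j\ne i,n}a_j,\,1\bigr)$. Consider the
Groves mechanism for the public project problem with
\begin{align*}
h_i(a_{-i})&:=-\min\bigl((n-1)a_n,\ (e_i+a_n-1)^+\bigr)\qquad(i<n),\\
h_n(a_{-n})&:=-(n-1)\,(|a_{-n}|-1)^+,
\end{align*}
and the strategies
\[
s_i(p,\theta_i):=
\begin{cases}
\min\bigl(\theta_i,\,(1-|p|)^+\bigr)&\text{if } i<n,\\
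1&\text{if } i=n \text{ and } |p|<1\le|p|+\theta_n,\\
0&\text{otherwise.}
\end{cases}
\]
Then
\begin{enumerate}
\item the mechanism is feasible, and $L(a)\le\frac{n-1}{n-2}$ for all $a$,
\item each $s_i$ is socially optimal,
\item the vector $s$ is balancing, so for all $\theta$
\[
SW(\theta,s)=\max\Bigl(0,\ \sum_{j=1}^n\theta_j-1\Bigr).
\]
\end{enumerate}
\end{theorem}

Thus the early players are truthful until the cost is covered, and they
never announce more than what is still missing. The last player says only
`yes' or `no'. If the project is cancelled, nobody pays anything. Suppose
that the first $n-1$ types add up to $\sigma<1$ and the last player says
`yes'. Counting cost share and tax together, he contributes $1-\sigma$, and
each other player $i$ contributes $(\sigma-\theta_i)/(n-2)$. These amounts
add up to the cost.

The bound in $(i)$ also covers players who ignore these strategies, for
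instance by telling the truth. For comparison, the waste of the pivotal
mechanism at $(0,\dots,0,1)$ is $\frac{n-1}{n}$.

\begin{example}\label{exa:table}
We take the data of \cite[Example~2]{AE09}, with all amounts scaled so that
the cost is 300. Players A, B and C move in this order and have the types
60, 70 and 250. In both mechanisms of Table~\ref{tab:compare} they announce
60, 70 and 300. The social welfare is 10 under Theorem~\ref{thm:old} and
$380-300=80$ under Theorem~\ref{thm:main}. \HB
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & & & \multicolumn{2}{c|}{Theorem \ref{thm:old}}
 & \multicolumn{2}{c|}{Theorem \ref{thm:main}}\\
player & type & announcement & tax & $u_i$ & tax & $u_i$\\\hline
A & 60 & 60 & 0 & $-40$ & 30 & $-10$\\\hline
B & 70 & 70 & 0 & $-30$ & 40 & 10\\\hline
C & 250 & 300 & $-70$ & 80 & $-70$ & 80\\\hline
\end{tabular}
\medskip
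\caption{The two mechanisms in Example \ref{exa:table}}\label{tab:compare}
\end{table}

In this example A and B receive positive taxes. The next result shows that
positive taxes are unavoidable, and that three players are needed.

\begin{theorem}\label{thm:limits}
Consider a feasible Groves mechanism for the public project problem and a
vector $s$ of optimal strategies.
\begin{enumerate}
\item If the mechanism is pay only, then
$\sup_\theta L([s,\theta])\ge\frac{n-1}{n}$.
\item If $n=2$, then $\sup_\theta L([s,\theta])\ge\frac12$. The pivotal
mechanism attains this bound.
\end{enumerate}
\end{theorem}

Part $(i)$ applies in particular to the strategies of Theorem~\ref{thm:old}.

The taxes of Theorem~\ref{thm:main} depend on who moves last. This is
harmless if the taxes can be fixed after the order has been drawn. The
pivotal mechanism, however, is anonymous. The following theorem shows that
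anonymity can be kept.

\begin{theorem}\label{thm:anon}
Consider the public project problem.
\begin{enumerate}
\item For each $n\ge3$ some anonymous feasible Groves mechanism has a
balancing vector of strategies.
\item For each $n\ge6$ some anonymous feasible Groves mechanism has a
balancing vector of socially optimal strategies.
\end{enumerate}
\end{theorem}

So one tax rule works for all types and all orders, with each player using
the strategy of his position. The mechanisms are given by explicit formulas
in the Appendix. Unlike in Theorem~\ref{thm:main}, their functions $h_i$ are
discontinuous, and their waste can be large when the players do not follow
the intended strategies.

\section{Other decision problems}\label{sec:general}

If we ask for social optimality only from the last player, then we can start
from any feasible Groves mechanism and go beyond public projects. We can
even prescribe how its waste is returned to the first $n-1$ players. Below,
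\emph{length} means one-dimensional Hausdorff measure.

\begin{theorem}\label{thm:general}
Consider a decision problem with $n\ge3$ and $D$ finite, in which each
$\Theta_i$ is a subset of a Euclidean space, $\Theta_n$ is convex and has
more than one point, and each $v_n(d,\cdot)$ is continuous. Let $t$ be a
feasible Groves mechanism with waste $L$ and final utilities $u_i$. Let
$\rho_1,\dots,\rho_n:\Theta\to\mathbb R$ satisfy $\sum_i\rho_i=L$ and
$\rho_n=0$.

Then there are a feasible Groves mechanism $t'$ with waste $L'$, a set
$C\subseteq\Theta_n$ of length zero, and a strategy $s_n$ such that
\begin{enumerate}
\item $t'(a)=t(a)$ whenever $a_n\notin C$, and
$L'(a)\le L(a)+\frac1{n-2}\sup L$ for all $a$,
\item in $t'$ the strategy $s_n$ is socially optimal, and together with
truth-telling by players $1,\dots,n-1$ it forms a balancing vector,
\item under this vector the final utility of each player $i$ in $t'$ is
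$u_i(\theta,\theta_i)+\rho_i(\theta)$.
\end{enumerate}
\end{theorem}

The theorem applies, for example, to the single item auctions of
\cite{AM08}. If we choose $\rho_i=L/(n-1)$ for $i<n$, then no player is
worse off than under truth-telling in $t$. In the proof the last player
encodes the whole type vector in his announcement, and the taxes of the
other players check the code. This needs announcements of unlimited
precision, which the `yes' or `no' of Theorem~\ref{thm:main} avoids.

For the public project problem with $n\ge3$, Guo \cite[Theorem~1.4]{Guo26}
gives feasible Groves mechanisms with $L(a)\le\epsilon_n\max(|a|,1)$, where
$\epsilon_n=O(1/\log\log n)$. Here $\sup L\le n\epsilon_n$, so $(i)$ yields
$L'(a)\le4\epsilon_n\max(|a|,1)$. Hence one (non-anonymous) mechanism has
Guo's guarantee, up to a factor of four in the loss, under truth-telling,
and has no loss under the sequential strategies of $(ii)$.

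\section{Comments on a Nash implementation}\label{sec:nash}

Optimality treats the later announcements as fixed, although the later
players may react to a deviation. Apt and Est\'evez-Fern\'andez therefore
also introduce an equilibrium notion. For a vector $s$ of optimal strategies
it amounts to the following. We call $s$ a \term{Nash equilibrium in the
class of optimal strategies} if for all $i$, all optimal $s'_i$ and all
$\theta$
\begin{equation}\label{eq:nash}
u_i([s,\theta],\theta_i)\ge u_i([(s'_i,s_{-i}),\theta],\theta_i).
\end{equation}
The strategies of Theorem~\ref{thm:old} have this property
\cite[Theorem~5]{AE09}, and so do ours. As in \cite{AE09}, deviations to
non-optimal strategies may be profitable. With the help of
Theorem~\ref{thm:general} and a prior, such deviations can be handled too.

\begin{theorem}\label{thm:nash}
Consider the public project problem with $n\ge3$.
\begin{enumerate}
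\item The vector of Theorem~\ref{thm:main} and, for $n\ge6$, the vector
constructed for Theorem~\ref{thm:anon}$(ii)$ are Nash equilibria in the
class of optimal strategies.
\item For each Borel probability measure $\mu$ on $[0,1]^{n-1}$ there are a
feasible Groves mechanism and a balancing vector $s$ with the following
property. For $i\ge2$, inequality (\ref{eq:nash}) holds for all $\theta$ and
\emph{all} strategies $s'_i$. For $i=1$, it holds for all $\theta_1$ and all
$s'_1$ in expectation over $\theta_{-1}\sim\mu$.
\end{enumerate}
\end{theorem}

The utilities in $(ii)$ are those of the scheme of Cr\'emer and Riordan
\cite{CR85}. What is new is that they arise inside a feasible Groves
mechanism.

The expectation in $(ii)$ cannot be dropped. Otherwise, by applying $s$ on
the players' behalf, we would obtain an efficient, budget balanced mechanism
in which truth-telling is dominant. By Holmstr\"om's theorem \cite{Hol79},
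every efficient mechanism on these convex type sets in which truth-telling
is dominant is a Groves mechanism. This contradicts the argument at the end
of Section~\ref{sec:prelim}, which does not depend on how ties are broken.

\section{Concluding remarks}\label{sec:conc}

With three or more players, the waste left by the sequential pivotal
mechanism is due to the choice of that mechanism. Other feasible Groves
mechanisms have socially optimal strategies that waste nothing. As in
\cite{AE09}, this relies on players who resolve their own indifference in
favour of the group, and participation in the project is not voluntary.

We leave two questions about anonymous mechanisms open. We do not know
whether Theorem~\ref{thm:anon}$(ii)$ holds for $n\in\{3,4,5\}$. Nor do we
know whether the functions $h_i$ in Theorem~\ref{thm:anon} can be chosen
continuous.

\section*{Appendix}

This appendix contains the proofs of Lemma~\ref{lem:public} and
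Theorems~\ref{thm:main}--\ref{thm:nash}.

\ProofOf{Lemma \ref{lem:public}}

\noindent$(i)$, $(ii)$ Since $i<n$, the sum $|q|$ can take any value in
$[0,1]$. Two kinds of announcements are not admissible.

\Case{1} $y<\theta_i$ and $|p|+y<1$.

Choose $q$ with $|p|+y+|q|<1<|p|+\theta_i+|q|$. The project is cancelled,
which is not efficient.

\Case{2} $y>\theta_i$ and $|p|+\theta_i<1$.

Choose $q$ with $|q|=(1-|p|-y)^+$. The project takes place although
$|p|+\theta_i+|q|<1$, which is not efficient.

\smallskip
In all remaining cases either $y=\theta_i$, or both $|p|+y$ and
$|p|+\theta_i$ are at least 1. Then $f(p,y,q)=f(p,\theta_i,q)$ for all $q$,
so $y$ is admissible.

\smallskip\noindent$(iii)$ The efficient decision is unique unless the types
add up to exactly 1, in which case both decisions are efficient.

\smallskip\noindent$(iv)$ If $|\theta_{-n}|<1$, then the first $n-1$ players
are truthful by $(i)$, and the claim holds because the last announcement is
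admissible. Otherwise let $i<n$ be the least index with
$\theta_1+\dots+\theta_i\ge1$. The players before $i$ are truthful, so by
$(ii)$ the project takes place. This is efficient, since $|\theta|\ge1$. \HB

\ProofOf{Theorem \ref{thm:main}}

Write $m:=n-1\ge2$, $z:=a_n$, $\sigma:=|a_{-n}|$ and $\tau:=\min(\sigma,1)$.
Since $(\sigma+z-1)^+-(\sigma-1)^+=(\tau+z-1)^+$, formula (\ref{eq:waste})
gives
\begin{equation}\label{eq:L}
L(a)=\sum_{i=1}^m\min\bigl(mz,\,(e_i+z-1)^+\bigr)-m(\tau+z-1)^+,
\end{equation}
where $e_i=\frac m{m-1}\min(\sigma-a_i,1)$.

\smallskip\noindent$(i)$ We first show that $\sum_i e_i\ge m\tau$. If
$\sigma\le1$, equality holds because $\sum_{i\le m}(\sigma-a_i)=(m-1)\sigma$.
If $\sigma>1$, then $\min(\sigma-a_i,1)\ge(\sigma-a_i)/\sigma$, and these
lower bounds add up to $m-1$. It follows that
\[
\sum_{i=1}^m(e_i+z-1)^+\ge m(\tau+z-1)^+ .
\]
So $L(a)\ge0$ if each minimum in (\ref{eq:L}) equals its second argument.
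Otherwise some minimum equals $mz\ge m(\tau+z-1)^+$, and the others are
non-negative. Again $L(a)\ge0$.

Further, $e_i\le\frac m{m-1}\tau\le\tau+\frac1{m-1}$. So each minimum is at
most $(\tau+z-1)^++\frac1{m-1}$, which gives $L(a)\le\frac m{m-1}$.

\smallskip\noindent$(iii)$ By Lemma~\ref{lem:public} all announcements of
$s$ are admissible. So the strategies are optimal and the decision is
efficient. It remains to show that
\begin{equation}\label{eq:zero}
L(p,s_n(p,\theta_n))=0\quad\text{for all } p \text{ and } \theta_n.
\end{equation}

\Case{1} Player $n$ announces $z=0$.

Then all terms in (\ref{eq:L}) vanish.

\Case{2} Player $n$ announces $z=1$.

Then $\sigma<1$ and $e_i\le\frac m{m-1}\le m$. Hence
$L=\sum_i e_i-m\sigma=0$.

\smallskip\noindent$(ii)$ We use Lemma~\ref{lem:adm}$(ii)$. For $i=n$ the
claim follows from (\ref{eq:zero}) and feasibility. Let $i<n$. If
$|p|+\theta_i<1$, there is only one admissible announcement. Otherwise the
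admissible announcements form the interval $[(1-|p|)^+,1]$, and $s_i$ selects
its least element. For $a_i$ in this interval and any $q$ we have $\tau=1$,
and every $e_j$ is non-decreasing in $a_i$. So by (\ref{eq:L}) the least
element minimizes $L$. \HB

\ProofOf{Theorem \ref{thm:limits}}

Fix $\epsilon\in(0,\frac12)$.

\smallskip\noindent$(i)$ Let $p:=(\epsilon,0,\dots,0)$ and $\theta:=(p,1)$.
By Lemma~\ref{lem:public} the first $n-1$ players announce $p$ and the
project takes place. Since $h_n(p)=t_n(p,0)\le0$, the tax of player $n$ is
at most $\epsilon-\frac{n-1}n$. No other tax is positive, so the waste is at
least $\frac{n-1}n-\epsilon$. Now let $\epsilon$ tend to 0.

\smallskip\noindent$(ii)$ By Lemma~\ref{lem:public}, the types
$(\epsilon,1)$ lead to announcements $(\epsilon,y)$ with $y\ge1-\epsilon$,
and the types $(1-\epsilon,0)$ lead to announcements $(1-\epsilon,y')$ with
$y'<\epsilon$. By (\ref{eq:waste}), $L+W$ is the sum of a function of $a_1$
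and a function of $a_2$. Also $W(\epsilon,y')=W(1-\epsilon,y')=0$. Therefore
\begin{align*}
L(\epsilon,y)+L(1-\epsilon,y')
&=L(\epsilon,y')+L(1-\epsilon,y)+W(1-\epsilon,y)-W(\epsilon,y)\\
&\ge(y-\epsilon)-(\epsilon+y-1)=1-2\epsilon .
\end{align*}
One of the two terms on the left is thus at least $\frac12-\epsilon$, which
proves the bound.

In the pivotal mechanism with $n=2$ the waste is $\sum_i(\frac12-a_i)^+$ if
$|a|\ge1$, and $\sum_i(a_i-\frac12)^+$ otherwise. In both cases at most one
term is positive, and it is at most $\frac12$. \HB

\bigskip
The next proof needs some notation. An entry of a vector $x$ is
\emph{interior} if it lies in $(0,1)$. Let $k_0(x)$, $k_1(x)$ and $k_*(x)$ be
the numbers of entries that are 0, 1 and interior, respectively, and let
$w(x)$ be the sum of the interior entries. An omitted argument is the vector
$a\in[0,1]^n$. We call the vectors $a_{-i}$ the \emph{faces} of $a$.

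\begin{lemma}\label{lem:sym}
Let $G(a)$ be the sum of a polynomial of degree at most $n-1$ in
$k_0,k_1,w,|a|$ and of $\sum_i\varphi(a_{-i})$, where $\varphi$ is symmetric.
Then some anonymous Groves mechanism for the public project problem has the
waste $L=(n-1)(G-W)$.
\end{lemma}

\Proof Each of $k_0,k_1,w,|a|$ is a sum of functions of single entries. On
expanding the polynomial we thus obtain terms that involve at most $n-1$
entries each. So $G(a)=\sum_iG_i(a_{-i})$ for some functions $G_i$. As $G$ is
symmetric, averaging over all permutations of $a$ gives
$G(a)=\sum_iH(a_{-i})$ with $H$ symmetric. Take $h_i:=-(n-1)H$ and use
(\ref{eq:waste}). \HB

\ProofOf{Theorem \ref{thm:anon}}

\noindent$(i)$ Put $k:=k_0+k_1$ and
\[
P(r):=\prod_{1\le j\le n,\ j\ne3}\Bigl(1-\frac rj\Bigr).
\]
This polynomial has degree $n-1$. We have $P(0)=1$ and $P(3)=1/\binom n3$,
and $P$ vanishes at the other points of $\{0,\dots,n\}$. Let
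\[
\varphi(x):=
\begin{cases}
\dfrac{(|x|-1)^+}{k_0(x)+1}&\text{if } k_1(x)=0\text{ and }k_0(x)\ne2,\\
0&\text{otherwise,}
\end{cases}
\]
and apply Lemma~\ref{lem:sym} to
\[
G(a):=k_1\cdot(|a|-1)+\sum_{i=1}^n\varphi(a_{-i})+n\binom n3P(k).
\]

\emph{Feasibility.} All three summands of $G$ are non-negative. If
$k_1\ge1$, the first is at least $W(a)$. If $k_1=0$ and $k_0\in\{0,3\}$, the
third is at least $n\ge W(a)$. Otherwise, each of the $k_0$ faces obtained by
deleting a zero contributes $W(a)/k_0$ to the second summand. So $G\ge W$.

\emph{Strategies.} The players follow the strategies of
Theorem~\ref{thm:main}, except that when $k(p)=2$ player $n$ announces
\[
\begin{cases}
1-\frac12\min(|p|,1)&\text{if } |p|>0 \text{ and } |p|+\theta_n\ge1,\\
\frac12(1-|p|)&\text{otherwise.}
\end{cases}
\]
This announcement is interior, and it is admissible by
Lemma~\ref{lem:public}$(iii)$. So all strategies are optimal.

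\emph{Balance.} Let $a=(p,z)=[s,\theta]$. Then $|p|\le1$, and hence
$k_1(p)\le1$. We show that $G(a)=W(a)$.

\Case{1} $k(p)\ne2$.

Then $z=0$, or $z=1$ and $|p|<1$. We have $k(a)=k(p)+1\notin\{0,3\}$, so the
third summand vanishes. Every face contains a 1 or has sum at most 1, so the
second vanishes. Finally, either $k_1(a)=1$, or $k_1(a)=0$ and $|a|\le1$.
In both cases the first summand equals $W(a)$.

\Case{2} $k(p)=2$ and $k_1(p)=0$.

Then $k_0(a)=2$ and $k_1(a)=0$, so the first and third summands vanish. The
two faces obtained by deleting a zero contribute $W(a)/2$ each, and the other
faces contribute 0.

\Case{3} $k(p)=2$ and $k_1(p)=1$.

As $|p|\le1$, we have $n=3$ and $p$ is $(1,0)$ or $(0,1)$. Now $k(a)=2$,
$k_1(a)=1$, and every face contains a 1 or has sum less than 1. So only the
first summand remains, and it equals $W(a)$.

\medskip\noindent$(ii)$ Let $n\ge6$ and
\[
Q(r):=\prod_{1\le j\le n,\ j\ne3,6}\Bigl(1-\frac rj\Bigr).
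\]
This polynomial has degree $n-2$. We have $Q(0)=1$, $Q(3)=2/\binom n3$ and
$Q(6)=1/\binom n6$, and $Q$ vanishes at the other points of $\{0,\dots,n\}$.
In particular $0\le Q\le1$ on this set.

Call a vector $x$ \emph{heavy} if $w(x)\ge1$. Put
$\psi(x):=2k_*(x)+k_1(x)$ if $x$ is heavy, and $\psi(x):=0$ otherwise. Define
\begin{align*}
F&:=k_1w+(1-k_1)Q(k_0)-W,& B&:=k_1(k_1-1)(n-k_0),\\
E&:=F+n^2B,& \Psi(a)&:=\textstyle\sum_{i=1}^n\psi(a_{-i}),
\end{align*}
and $\ell:=E+2n^5\Psi$. By Lemma~\ref{lem:sym}, some anonymous Groves
mechanism has the waste $(n-1)\ell$. The function $\ell$ is symmetric.

We have $-n^2\le F\le n^2$ and $0\le B\le n^3$. Hence $E\ge-n^2$, and any
two values of $E$ differ by at most $2n^5$. We shall use three facts.
\begin{itemize}
\item[(A)] If $k_1=1$, then $E=0$. Indeed, in this case $B=0$ and $W=w$.
\item[(B)] If $w<1$ and either $k_1=1$, or $k_1=0$ and
$k_0\notin\{0,3,6\}$, then $\ell=0$. Indeed, no face is heavy, so $\Psi=0$.
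In the first case (A) applies, and in the second $B=W=Q(k_0)=0$.
\item[(C)] Suppose that a positive entry of $a$ is replaced by 0, or an
interior entry by 1. Then $\Psi$ does not increase. If this entry belongs to
a heavy face of $a$, then $\ell$ does not increase. Indeed, in each face
containing the entry, $w$ does not increase and $2k_*+k_1$ decreases. So no
term of $\Psi$ increases, and the term of a heavy face containing the entry
drops by at least 1. This outweighs any change of $E$.
\end{itemize}

\emph{Feasibility.} If $\Psi>0$, then $\Psi\ge1$ and so $\ell\ge0$. Assume
that $\Psi=0$, so that no face is heavy and $\ell=E$. If $k_1\ge2$, then
$B\ge1$ and $E\ge0$. If $k_1=1$, then $E=0$ by (A). If $k_1=0$, then
$E=Q(k_0)-W$ and every face has sum less than 1. When $k_0\ge1$ this gives
$W=0$, and when $k_0=0$ it gives $W<1=Q(0)$. So $\ell\ge0$ in all cases.

\emph{Strategies.} Let
\[
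s_i(p,\theta_i):=
\begin{cases}
0&\text{if } |p|\ge1,\\
1&\text{if } |p|<1\le|p|+\theta_i,\\
\theta_i&\text{if } |p|+\theta_i<1\text{ and }i<n,\\
\frac12(1-|p|)&\text{if } |p|+\theta_i<1,\ i=n\text{ and }k_0(p)\in\{2,5\},\\
0&\text{if } |p|+\theta_i<1,\ i=n\text{ and }k_0(p)\notin\{2,5\}.
\end{cases}
\]
These strategies are optimal by Lemmas~\ref{lem:adm} and~\ref{lem:public}.

\emph{Balance.} If $|\theta|\ge1$, then $[s,\theta]$ has the form
$(p,1,0,\dots,0)$ with $|p|<1$. If $|\theta|<1$, then the announcements add
up to less than 1, and the last two clauses ensure that the number of zeros
among them is not 0, 3 or 6. In both cases $\ell=0$ by (B). The same
argument shows that
\begin{equation}\label{eq:last}
\ell(p,s_n(p,\theta_n))=0\quad\text{whenever }|p|<1.
\end{equation}

\emph{Social optimality.} We check the condition of
Lemma~\ref{lem:adm}$(ii)$. Suppose first that $|p|<1$. For $i=n$ use
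(\ref{eq:last}) and feasibility. For $i<n$ and $|p|+\theta_i<1$ there is
only one admissible announcement. For $i<n$ and $|p|+\theta_i\ge1$, each
admissible $y\ne1$ is interior and satisfies $w(p,y)=|p|+y\ge1$. So for
$a=(p,y,q)$ the face $a_{-n}$ is heavy and contains $y$. By (C),
$\ell(p,1,q)\le\ell(p,y,q)$.

Suppose now that $|p|\ge1$, and put $x:=(p,q)$. By symmetry it suffices to
show that $\ell(x,0)\le\ell(x,y)$ for all $y\in(0,1]$. If some $n-2$ entries
of $x$ form a heavy vector, then together with $y$ they form a heavy face of
$(x,y)$, and (C) applies. So assume that
\begin{equation}\label{eq:light}
\text{no $n-2$ entries of $x$ form a heavy vector.}
\end{equation}
By (C) we still have $\Psi(x,0)\le\Psi(x,y)$.

\Case{1} $k_1(x)\ge2$.

Then $B(x,y)\ge B(x,0)+2$. Two values of $F$ differ by at most $2n^2$, so
$E(x,0)\le E(x,y)$.

\Case{2} $k_1(x)=1$.

Deleting the entry 1 from $x$ and using (\ref{eq:light}), we get $w(x)<1$.
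So $\ell(x,0)=0$ by (B), and the claim follows from feasibility.

\Case{3} $k_1(x)=0$.

Then $w(x)=|x|\ge1$, so by (\ref{eq:light}) the vector $x$ contains no zero.
Hence $E(x,0)=Q(1)-W(x,0)=1-|x|\le0$. On the other hand, $E(x,1)=0$ by (A),
and for interior $y$ we have $E(x,y)=2-|x|-y\ge1-|x|$. So again
$E(x,0)\le E(x,y)$. \HB

\ProofOf{Theorem \ref{thm:general}}

\emph{The strategy.} Let $O_1,O_2,\dots$ be a countable base of non-empty
relatively open subsets of $\Theta_n$. Each $O_k$ contains a non-degenerate
segment. Choose inductively pairwise disjoint sets $C_k\subseteq O_k$, each
an affine copy of the middle-third Cantor set. This is possible because
$C_1\cup\dots\cup C_{k-1}$ is compact and has length zero, so it misses a
subsegment of any segment. The set $C:=\bigcup_kC_k$ has length zero. For
each $k$ fix a Borel injection $\iota_k:\Theta\to C_k$. It exists because
every Euclidean space has a Borel injection into the Cantor set.

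Fix $\theta$. A decision that is not efficient for $\theta$ is strictly worse
than $f(\theta)$. By continuity it remains so when $\theta_n$ is replaced by
a nearby type. As $D$ is finite, $f(\theta_{-n},z)$ is efficient for $\theta$
for all $z$ in some neighbourhood of $\theta_n$. Let $k(\theta)$ be the least
$k$ such that this holds for all $z\in O_k$, and put
\[
s_n(\theta):=\iota_{k(\theta)}(\theta).
\]
Then $s_n:\Theta\to C$ is injective and its announcements are admissible.

\emph{The mechanism.} Given $\theta$, let $b:=(\theta_{-n},s_n(\theta))$ and,
for each $i$,
\[
\eta_i(\theta):=u_i(\theta,\theta_i)+\rho_i(\theta)-u_i(b,\theta_i).
\]
The decision $f(b)$ is efficient for $\theta$. Hence $\eta_n(\theta)=0$ by
(\ref{eq:groves}), and
\[
\sum_{i<n}\eta_i(\theta)
=\bigl(W(\theta)-L(\theta)\bigr)+L(\theta)-\bigl(W(\theta)-L(b)\bigr)=L(b).
\]
Put $t'_n:=t_n$, and put $t'(a):=t(a)$ if $a_n$ is not a value of $s_n$.
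Otherwise $a_n=s_n(\theta)$ for exactly one $\theta$. With $b$ as above, we
then define for $i<n$
\[
t'_i(a):=t_i(a)+\eta_i(\theta)-
\begin{cases}
0&\text{if } a_{-i}=b_{-i},\\
L(b)/(n-2)&\text{otherwise.}
\end{cases}
\]
Since $a_n$ is an entry of $a_{-i}$, the difference $t'_i(a)-t_i(a)$ depends
only on $a_{-i}$. So $t'$ is a Groves mechanism.

\smallskip\noindent$(i)$ Only vectors $a$ with $a_n=s_n(\theta)$ need to be
considered. Let $N$ be the number of players $i<n$ with $a_{-i}\ne b_{-i}$.
Then
\[
L'(a)=L(a)-L(b)+\frac N{n-2}\,L(b).
\]

\Case{1} $a=b$.

Then $N=0$ and $L'(a)=0$.

\Case{2} $a\ne b$.

Then $a_j\ne b_j$ for some $j<n$, so every $i<n$ other than $j$ is counted in
$N$. Thus $n-2\le N\le n-1$, and $L(a)\le L'(a)\le L(a)+L(b)/(n-2)$.

\smallskip
This proves feasibility and $(i)$.

\smallskip\noindent$(ii)$ By Case 1 we have $L'(\theta_{-n},s_n(\theta))=0$
for all $\theta$. So $s_n$ is socially optimal by Lemma~\ref{lem:adm}.
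Truth-telling is optimal for the other players, and the resulting
announcements are $b$. Hence the vector is balancing.

\smallskip\noindent$(iii)$ At $b$ the final utility of player $i$ in $t'$ is
$u_i(b,\theta_i)+\eta_i(\theta)=u_i(\theta,\theta_i)+\rho_i(\theta)$. \HB

\ProofOf{Theorem \ref{thm:nash}}

\noindent$(i)$ In both vectors a player announces 0 whenever $|p|\ge1$. Fix
$\theta$, a player $i$ and an optimal $s'_i$, and let $p$ be the
announcements made before his turn. For $i=n$, inequality (\ref{eq:nash})
follows from the optimality of $s_n$. Let $i<n$.

\Case{1} $|p|+\theta_i<1$.

By Lemma~\ref{lem:public}$(i)$ both $s_i$ and $s'_i$ announce $\theta_i$, so
the outcomes coincide.

\Case{2} $|p|+\theta_i\ge1$.

By Lemma~\ref{lem:public}$(ii)$ both strategies bring the announced sum to at
least 1, so in both cases all later players announce 0. As the announcements
of the other players are the same, (\ref{eq:nash}) follows from the
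optimality of $s_i$.

\smallskip\noindent$(ii)$ Let $t$ be the pivotal mechanism, with the
functions $h_i$ and the waste $L$. Put
$\bar L(y):=\int L(y,x)\,d\mu(x)$ and apply Theorem~\ref{thm:general} with
\[
\rho_1(\theta):=L(\theta)-\bar L(\theta_1),\qquad
\rho_2(\theta):=\bar L(\theta_1),\qquad
\rho_i:=0\quad(i\ge3).
\]
We have $\rho_n=0$ because $n\ge3$. In the proof of that theorem take
intervals for the sets $O_k$. Then each set $\{\theta\mid k(\theta)=k\}$ is a
finite Boolean combination of half-spaces. So $s_n$ is a Borel function, and
the expectations below exist.

Player $n$ cannot gain by a deviation, since $s_n$ is optimal. Suppose that a
player $i<n$ of type $\theta_i$ announces $y$ while the others follow their
strategies. Put $\theta':=(y,\theta_{-i})$. The announcements are
$b:=(\theta'_{-n},s_n(\theta'))$, and $d:=f(b)$ is efficient for $\theta'$.
By Theorem~\ref{thm:general}$(iii)$, applied to $\theta'$, and
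(\ref{eq:groves}),
\[
v_i(d,y)+t'_i(b)=W(\theta')+h_i(\theta_{-i})+\rho_i(\theta').
\]
Since $W(\theta')=v_i(d,y)+\sum_{j\ne i}v_j(d,\theta_j)$, the final utility
of player $i$ is
\[
\sum_{j=1}^nv_j(d,\theta_j)+h_i(\theta_{-i})+\rho_i(y,\theta_{-i})
\le W(\theta)+h_i(\theta_{-i})+\rho_i(y,\theta_{-i}),
\]
with equality for $y=\theta_i$. For $i\ge2$ the term $\rho_i(y,\theta_{-i})$
does not depend on $y$, so truth-telling is a best announcement. For $i=1$
this term has expectation 0 for every $y$, so truth-telling is a best
announcement in expectation. \HB

\end{document}
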